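\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Qb}{\mathcal{Q}_{\mathrm{bl}}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}
\title{A Database Anonymization Approach to\\ Distributed Quantum Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching of correlated databases with finite-dimensional quantum entries is studied. It is then used to compress a memoryless quantum source held by separate senders who have no classical channel and no prior entanglement. For i.i.d.\ entries, the matching capacity is shown to be the quantum mutual information, and anonymizing a database at any higher growth rate removes all but a vanishing fraction of that information. Consequently, when fidelity is measured per copy, every source $\rho$ can be compressed with each sender transmitting $H(\rho)$ qubits per copy, however large the local entropies are. Under the same criterion, the whole rate region is given by a regularized formula. For two senders of equal dimension and a source approaching a pure state of full Schmidt rank, the optimal per-copy sum rate is $(2-o(1))H(\rho)$. In this limit vanishing rates suffice even under block fidelity, whereas on full-rank sources the sum rate of the fully quantum Slepian--Wolf inner bound stays bounded away from zero. The exact block-fidelity region is not determined.
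\end{abstract}

\section{Introduction}
Deleting the names from a database does not protect its members if a correlated, labeled database is available. Cullina, Mittal and Kiyavash \cite{CMK} determined when all of the labels can be recovered. Shirani, Garg and Erkip \cite{SGE} asked instead for all but a vanishing fraction of them. They found that $2^{mr}$ entries of length $m$ can be matched when $r$ is below the mutual information rate, and not when $r$ is above it. Later work treats Gaussian entries \cite{DCK}, synchronization errors \cite{BE} and several databases \cite{WH}. The entries in these works are classical.

The threshold of \cite{SGE} can also be read as the amount of label information that must be removed in order to destroy a correlation. Destroying correlations is the basic step of quantum source coding. We extend the threshold to quantum entries and use it in this way on the quantum version of the Slepian--Wolf problem \cite{SW}.

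In that problem, separate senders hold the parts $A_1,\dots,A_k$ of many copies of a state $\rho$, which is purified by a reference $R$. They send qubits to a receiver, who must reproduce the source together with its entanglement with $R$. A single sender needs rate $H(\rho)$ \cite{Sch}. Separate senders achieve the same total if classical communication is free \cite{HOW}. Without it, the problem is open. For two senders, Abeyesinghe, Devetak, Hayden and Winter \cite{ADHW} showed in 2006 that the rates satisfying
\begin{equation}\label{eq:adhw}
Q_i\ge \tfrac12 I(A_i;R),\qquad Q_1+Q_2\ge \tfrac12\big[H(A_1)+H(A_2)+H(\rho)\big]-D_0(\rho)
\end{equation}
are achievable, where $D_0$ is the entanglement that can be distilled with no communication. Replacing $D_0$ by the squashed entanglement gives an outer bound, so \eqref{eq:adhw} is tight for separable sources. Both bounds have versions for more senders \cite{AHS}. We know of no later improvement for this unassisted problem. Hashing gives low rates for ensembles of Bell states \cite{Ahn}, but the reference there is classical.

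Every full-rank state has $D_0=0$. Indeed, its maximal correlation is below one, and neither tensor powers nor local operations increase it \cite{Beigi}. Thus \eqref{eq:adhw} charges a full qubit for each slightly depolarized Bell pair, although a perfect pair costs nothing. We show that this charge can be avoided. Our results are the following.
\begin{enumerate}
\item Quantum databases with i.i.d.\ entries have matching capacity $I(U;V)$. Anonymization at growth rate $r$ reduces their mutual information per symbol to $(I(U;V)-r)^+$ (Theorem~\ref{th:match}).
\item Under per-copy fidelity, $Q_1=\dots=Q_k=H(\rho)$ is achievable for every finite-dimensional source (Theorem~\ref{th:copy}). This resembles the K\"orner--Marton theorem \cite{KM}, but needs no algebraic structure in the source. The regularization of our inner bound is the exact per-copy region (Theorem~\ref{th:region}).
\item Consider two senders of equal dimension and a source with largest eigenvalue $1-p$, whose top eigenvector has all Schmidt coefficients bounded below. As $p\to0$, the optimal per-copy sum rate is $(2-o(1))H(\rho)$. Under block fidelity, the criterion of \cite{ADHW}, rates $O(p^{1/8})$ are achievable (Corollary~\ref{cor:pure}). Hence, under either criterion, \eqref{eq:adhw} is loose by an unbounded factor on full-rank sources.
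\end{enumerate}
Per-copy fidelity is the counterpart of the vanishing-fraction criterion of \cite{SGE}, and it is weaker than block fidelity. We do not prove that the rate $H(\rho)$ is achievable under block fidelity.

The idea is as follows. A code works when the systems that the senders keep are uncorrelated with $R$. The random unitaries of \cite{ADHW} also make these systems uncorrelated with each other, so the senders pay to destroy their own entanglement. In our scheme each sender arranges its share as a database, transmits the \emph{order} of the entries, and keeps the anonymized \emph{content}. The joint order of the entries is then lost as well. Once the growth rate exceeds $I(A_1\cdots A_k;R)=2H(\rho)$, the contents can no longer be matched to the reference, although they may still be matchable to each other. The order of $n$ quantum entries fits in about $\frac12\log n!$ qubits, which gives the rate $H(\rho)$.

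Several ingredients are borrowed. Groisman, Popescu and Winter \cite{GPW} showed that local randomness at the mutual information rate erases correlations, and the convex-split method \cite{ADJ} does so by hiding a system among pre-shared copies. Our matching scheme combines position-based decoding \cite{AJW} with a property of the pretty good measurement used in \cite{LdW}. The factor $\frac12$ underlies quantum color coding \cite{KK}. Proposition~\ref{pr:area} is an area-theorem argument \cite{AKB}, and Proposition~\ref{pr:chi} is a quantum form of the second-moment calculation for broken samples \cite{BH}. The decoys in Theorem~\ref{th:block} are in the spirit of the shuffle model of privacy \cite{BBGN}. Theorem~\ref{th:outer} starts from the converse technique for coding with a helper \cite{HW}.

Sections~\ref{sec:not} and~\ref{sec:form} fix the notation and the two problems, and Section~\ref{sec:pre} collects the tools. Section~\ref{sec:match} treats matching, Section~\ref{sec:comp} gives the compression schemes, and Section~\ref{sec:conv} proves the converses. Section~\ref{sec:cases} evaluates the bounds, and Section~\ref{sec:end} concludes.

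\section{Notation}\label{sec:not}
All systems are finite-dimensional, and $|A|$ is the dimension of $A$. Logarithms are binary and $[n]=\{1,\dots,n\}$. We write $H$ and $I$ for the von Neumann entropy and mutual information, and $h$ for the binary entropy. The projector onto a unit vector $|\psi\rangle$ is $\psi$. Subscripts on states denote marginals, and inverses are taken on supports. Among the $N$ copies $R^N$, copy $t$ is $R^{(t)}$, the copies in a set $\mathcal T$ are $R^{(\mathcal T)}$, and all copies but $t$ are $R^{(-t)}$.

The depolarizing channel in dimension $d$ is $\mathcal F_\eta(X)=(1-\eta)X+\eta\tr(X)\one/d$. It is a mixture of the $d^2$ Weyl unitaries. We dilate it by recording which unitary was applied, so that its environment has entropy at most $h(\eta)+2\eta\log d$.

For $\sigma\ge0$ and operators supported on its support, let $\langle X,Y\rangle_\sigma=\tr X^\dagger\sigma^{-1/2}Y\sigma^{-1/2}$. The associated norm $\|X\|_\sigma$ is multiplicative under tensor products. If $\sigma$ is a state, then
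\begin{equation}\label{eq:norm}
\|X\|_1\le\|X\|_\sigma,\qquad \langle\sigma\otimes X,Z\rangle_{\sigma\otimes\tau}=\langle X,\tr_1Z\rangle_\tau ,
\end{equation}
where $\|\cdot\|_1$ is the trace norm, $\tr_1$ traces out the first factor, and the inequality is H\"older's. For a state $\omega_{UV}$, put
\[
\chi(U;V)_\omega=\|\omega\|^2_{\omega_U\otimes\omega_V}=1+\|\omega-\omega_U\otimes\omega_V\|^2_{\omega_U\otimes\omega_V}.
\]
Its logarithm is a sandwiched R\'enyi divergence of order two, so local channels do not increase it \cite{MDS}.

\section{Problem Formulation}\label{sec:form}
We first give the quantum form of the i.i.d.\ model of \cite{SGE}.

\begin{Definition}[Correlated Quantum Databases]
Let $\omega_{UV}$ be a state. In a pair of databases of size $n$ and entry length $m$, member $i$ has entries $\mathbf U_i\mathbf V_i$ in the state $\omega^{\otimes m}$, and different members are independent. The first database is anonymized by moving $\mathbf U_i$ to position $\Theta(i)$, where $\Theta$ is a hidden uniform permutation. The channel that applies a uniform permutation to a list of entries is denoted by $\cS$. A family of such pairs has growth rate $r>0$ if $m\to\infty$ and $\frac1m\log n\to r$.
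\end{Definition}

\begin{Definition}[Matching Scheme]
A matching scheme is a measurement of both databases whose outcome is a permutation $\widehat\Theta$. It is successful if $\frac1n\sum_iP(\widehat\Theta(i)\neq\Theta(i))\to0$.
\end{Definition}

Next, let $\rho$ be a known state on $A=A_1\cdots A_k$. Let $\psi_{AR}$ purify it, with $|R|$ equal to the rank of $\rho$.

\begin{Definition}[Distributed Code]
A code of length $N$ consists of encoding channels $A_i^N\to M_i$, $i\in[k]$, and a decoding channel $M_1\cdots M_k\to A^N$. Let $\zeta$ be its output on $\psi^{\otimes N}$. Its per-copy and block fidelities are
\[
F=\frac1N\sum_{t=1}^N\langle\psi|\zeta_{A^{(t)}R^{(t)}}|\psi\rangle,\qquad F_{\mathrm{bl}}=\tr\big(\psi^{\otimes N}\zeta\big).
\]
\end{Definition}

\begin{Definition}[Rate Regions]
The region $\cQ(\rho)$ is the closure of the set of $(Q_1,\dots,Q_k)$ for which there are codes with $\limsup_N\frac1N\log|M_i|\le Q_i$ and $F\to1$. The region $\Qb(\rho)$ is defined in the same way with $F_{\mathrm{bl}}\to1$.
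\end{Definition}

Since $F\ge F_{\mathrm{bl}}$, we have $\Qb(\rho)\subseteq\cQ(\rho)$.

\section{Preliminaries}\label{sec:pre}
We use Schumacher compression \cite{Sch} and the following four known results.

\begin{Lemma}[Hiai and Petz \cite{HP}]\label{le:stein}
For $\epsilon>0$ there are tests $0\le T_m\le\one$ with $\tr T_m\omega_{UV}^{\otimes m}\to1$ and $\tr T_m(\omega_U\otimes\omega_V)^{\otimes m}\le2^{-m(I(U;V)-\epsilon)}$ for large $m$.
\end{Lemma}

\begin{Lemma}[Hayashi and Nagaoka \cite{HN}]\label{le:hn}
For any finite family of tests $0\le T_j\le\one$ there is a measurement $\{D_j\}$ with $\one-D_j\le2(\one-T_j)+4\sum_{j'\ne j}T_{j'}$.
\end{Lemma}

\begin{Lemma}[Barnum and Knill \cite{BK}]\label{le:bk}
(a) Let $\mu_x$ be states weighted by their prior probabilities, and let $\mu=\sum_x\mu_x$. The pretty good measurement $\{\mu^{-1/2}\mu_x\mu^{-1/2}\}$ finds $x$ with probability at least the square of the optimal probability.

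(b) Let $\mathcal E$ be a channel on $A$ and $\mu=\mathcal E(\rho)$. The Petz map $X\mapsto\rho^{1/2}\mathcal E^\dagger(\mu^{-1/2}X\mu^{-1/2})\rho^{1/2}$ recovers $\psi$ from $\mathcal E(\psi)$ with fidelity at least the square of the optimal fidelity.

Both operations may be completed arbitrarily outside the support of $\mu$.
\end{Lemma}

\begin{Lemma}[Decoupling, by Uhlmann's theorem; see \cite{SWe}]\label{le:dec}
Let an isometry $A\to MG$ map $\psi_{AR}$ to $\zeta$. For every state $\nu_G$, some channel $M\to A$ recovers $\psi$ with fidelity at least $\|\zeta_{GR}^{1/2}(\nu_G\otimes\psi_R)^{1/2}\|_1^2$. In particular, the optimal fidelity is at least $1-\|\zeta_{GR}-\nu_G\otimes\psi_R\|_1$, and at least $2^{-I(G;R)}\ge1-I(G;R)$.
\end{Lemma}

The first proposition splits a database into its order and its content.

\begin{Proposition}[Label Register]\label{pr:label}
There is an isometry from any database of $n$ entries to two registers $LG$ such that $\log|L|\le\frac12n\log n+n$ and the channel to $G$ is unchanged if the entries are first permuted.
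\end{Proposition}
\begin{proof}
Decompose the space of the database under the symmetric group as $\bigoplus_\lambda L_\lambda\otimes G_\lambda$, where the $L_\lambda$ are inequivalent irreducible representations. Embed it in $L\otimes G$, with $L=\bigoplus_\lambda L_\lambda$ and $G=\bigoplus_\lambda G_\lambda$. A permutation of the entries then acts as a unitary on $L$ alone. There are at most $2^n$ partitions $\lambda$ of $n$, and $\sum_\lambda|L_\lambda|^2\le n!$. By the Cauchy--Schwarz inequality, $|L|^2\le2^nn!$.
\end{proof}

The second turns a bound on total leakage into a bound for single copies.

\begin{Proposition}\label{pr:area}
Let $\sigma_{GR^N}$ be a state with marginal $\tau^{\otimes N}$ on $R^N$. Let $\tilde\sigma$ be obtained by replacing each $R^{(t)}$, independently with probability $\delta>0$, by a fresh copy of $\tau$. Then
\[
\sum_{t=1}^NI(R^{(t)};GR^{(-t)})_{\tilde\sigma}\le\frac1\delta\,I(G;R^N)_\sigma .
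\]
\end{Proposition}
\begin{proof}
Let $f_t(s)=\mathbb E\,I(R^{(t)};GR^{(\mathcal T)})_\sigma$, where $\mathcal T$ contains each index other than $t$ independently with probability $s$. This function is nonnegative and nondecreasing. Give the indices independent uniform times in $[0,1]$, and apply the chain rule in the order of the times. As the $R^{(t)}$ are independent,
\[
I(G;R^N)_\sigma=\sum_t\int_0^1f_t(s)\,ds\ge\delta\sum_tf_t(1-\delta).
\]
Revealing which of the other copies were replaced, and not replacing copy $t$, can only increase $I(R^{(t)};GR^{(-t)})_{\tilde\sigma}$. It is therefore at most $f_t(1-\delta)$.
\end{proof}

The third says that weak correlations do not accumulate in an anonymized database.

\begin{Proposition}\label{pr:chi}
If $c=\chi(U;V)_\beta-1<1$ and $\cS$ acts on $U^n$, then for every $n$,
\[
\big\|\cS(\beta_{UV}^{\otimes n})-\beta_U^{\otimes n}\otimes\beta_V^{\otimes n}\big\|_1^2\le \frac{c}{1-c}.
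\]
\end{Proposition}
\begin{proof}
Write $\beta=\beta_U\otimes\beta_V+\Delta$, so that both partial traces of $\Delta$ vanish. On expanding the tensor power, the difference in the statement becomes
\[
\sum_{j=1}^n\binom nj^{-1}\sum_{|\mathcal T|=|\mathcal T'|=j}\Delta_{\mathcal T,\mathcal T'} .
\]
Here $\Delta_{\mathcal T,\mathcal T'}$ places $\Delta^{\otimes j}$ on $U^{(\mathcal T)}V^{(\mathcal T')}$, averaged over the $j!$ pairings, and places the marginals on all other systems. In the norm of $\beta_U^{\otimes n}\otimes\beta_V^{\otimes n}$, each such operator has squared norm at most $c^j$. By \eqref{eq:norm}, operators with different $(\mathcal T,\mathcal T')$ are orthogonal. The squared norm of the sum is thus at most $\sum_{j\ge1}c^j$, and it dominates the squared trace norm.
\end{proof}

\section{Database Matching Scheme}\label{sec:match}
The scheme of \cite{SGE} tests every pair of entries for joint typicality. The corresponding quantum tests do not commute, and the disturbance caused by exponentially many of them is not obviously small. We therefore use these tests only in the analysis. The scheme itself is the pretty good measurement for $\Theta$.

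\begin{Theorem}\label{th:match}
Consider a family of databases generated by $\omega_{UV}$ with growth rate $r$. The pretty good measurement is successful if $r<I(U;V)$, and no scheme is successful if $r>I(U;V)$. For every $r>0$, after anonymization,
\begin{equation}\label{eq:res}
\frac1{nm}I(\mathbf U^n;\mathbf V^n)\to\big(I(U;V)_\omega-r\big)^+ .
\end{equation}
\end{Theorem}
\begin{proof}
Write $I_0=I(U;V)_\omega$. Let $r<I_0$, and take the test $T_m$ of Lemma~\ref{le:stein} with $\epsilon<I_0-r$. Fix a member $i$ and condition on $\Theta(i)=j$. The entry $\mathbf V_i$ and position $j$ of the first database are in the state $\omega^{\otimes m}$. For any other position, the state is $(\omega_U\otimes\omega_V)^{\otimes m}$. Apply Lemma~\ref{le:hn} to the $n$ tests obtained by letting $T_m$ act on these pairs. It gives a measurement that finds $\Theta(i)$ with error at most
\[
e_m=2(1-\tr T_m\omega^{\otimes m})+4n2^{-m(I_0-\epsilon)}\to0 .
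\]
Now sum the elements of the pretty good measurement for $\Theta$ over all $\theta$ with $\theta(i)=j$. By linearity, the result is the pretty good measurement for $\Theta(i)$. Lemma~\ref{le:bk}(a) gives $P(\widehat\Theta(i)\ne\Theta(i))\le2e_m$ for every $i$, so the scheme is successful.

Given $\Theta$, the two databases are in a unitary image of $\omega^{\otimes nm}$, and neither of their marginals depends on $\Theta$. Hence
\begin{equation}\label{eq:cons}
I(\mathbf U^n;\mathbf V^n)+I(\Theta;\mathbf U^n\mathbf V^n)=nmI_0 .
\end{equation}
Suppose that some scheme has expected mismatch fraction $\bar e$. Holevo's bound, and Fano's inequality for each $\Theta(i)$, give
\[
\log n!-n-\bar e\,n\log n\le I(\Theta;\mathbf U^n\mathbf V^n)\le\log n! .
\]
If $\bar e\to0$, both bounds are $nm(r+o(1))$. With \eqref{eq:cons}, this shows that success requires $r\le I_0$. It also proves \eqref{eq:res} for $r<I_0$.

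Finally, let $r\ge I_0$. If $I_0=0$, then \eqref{eq:res} follows from \eqref{eq:cons}. Otherwise choose $0<r'<I_0$ and divide the members into groups of size $\lfloor2^{mr'}\rfloor$, leaving $o(n)$ members over. Anonymizing within each group and then applying $\cS$ is the same as applying $\cS$. By data processing and the case already proved, the upper limit in \eqref{eq:res} is at most $I_0-r'$. Let $r'\uparrow I_0$.
\end{proof}

\section{Compression by Anonymization}\label{sec:comp}
Fix $r>0$ and isometries $A_i\to C_iE_i$. Let $\omega$ be the image of $\psi$, and write $E=E_1\cdots E_k$. For length $N$, put $m=\lceil r^{-1}\log N\rceil$ and $n=\lfloor N/m\rfloor$, so that $\frac1m\log n\to r$. The $N-nm$ leftover copies are sent uncompressed, and we ignore them from now on.

Sender $i$ applies its isometry to each copy and sends $C_i^N$ by Schumacher compression. It arranges $E_i^N$ as $n$ entries of length $m$ and applies Proposition~\ref{pr:label}. It sends $L_i$ and keeps $G_i$. We call this the \emph{anonymization scheme}.

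The rate of sender $i$ can be made arbitrarily close to $H(C_i)+r/2$. Schumacher compression changes the global state by $o(1)$ in trace norm, so we may analyze the scheme as if $C_i^N$ arrived intact. Let $\mathcal G$ be the channel from $E^N$ to $G=G_1\cdots G_k$. A permutation of the joint entries $E^m$ is a product of permutations of the individual senders' entries. Therefore
\begin{equation}\label{eq:inv}
\mathcal G\circ\cS=\mathcal G ,
\end{equation}
where $\cS$ permutes the joint entries. The senders thus anonymize their joint database without sharing any randomness.

\subsection{Per-Copy Fidelity}
\begin{Theorem}\label{th:copy}
For any source and any isometries $A_i\to C_iE_i$, the tuple
\begin{equation}\label{eq:inner}
Q_i=H(C_i)_\omega+\tfrac12I(E;R)_\omega,\qquad i\in[k],
\end{equation}
belongs to $\cQ(\rho)$. In particular, $(H(\rho),\dots,H(\rho))\in\cQ(\rho)$.
\end{Theorem}
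\begin{proof}
\emph{Step 1: adding noise.} Follow each isometry by $\mathcal F_\eta$ on $E_i$, and add the environment of this channel to $C_i$. The resulting change in \eqref{eq:inner} vanishes as $\eta\to0$. Since $\cQ(\rho)$ is closed, it suffices to treat the modified isometries for fixed $\eta>0$. For them,
\[
\omega_{ER}\ge\eta^k\frac{\one}{|E|}\otimes\omega_R\ge\frac{\eta^k}{|E|}\,\omega_E\otimes\omega_R .
\]
For every small $\delta>0$ we may therefore write
\begin{equation}\label{eq:virt}
\omega_{ER}=(1-\delta)\,\omega'_{ER}+\delta\,\omega_E\otimes\omega_R ,
\end{equation}
where $\omega'$ is a state with the same marginals. As $\delta\to0$, $I(E;R)_{\omega'}$ tends to $I(E;R)_\omega$. It remains to show that, for fixed $\delta$, the scheme works for any $r>I(E;R)_{\omega'}$.

\emph{Step 2: decoupling single copies.} Let $\sigma=\mathcal G(\omega'^{\otimes N})$. Apply \eqref{eq:res} to $\omega'$, with $U=E$ and $V=R$. By \eqref{eq:inv} and data processing, $I(G;R^N)_\sigma=o(N)$. By \eqref{eq:virt}, the actual state of $GR^N$ arises from $\sigma$ by replacing each $R^{(t)}$ with $\omega_R$ with probability $\delta$. Proposition~\ref{pr:area} then shows that, in the actual state,
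\begin{equation}\label{eq:eps}
\sum_t\epsilon_t=o(N),\qquad\text{where }\epsilon_t=I(R^{(t)};GR^{(-t)}).
\end{equation}

\emph{Step 3: decoding.} Let $\mathcal E$ be the channel from $A^N$ to the transmitted registers. Let $\mathcal E_t$ be the channel on $A^{(t)}$ obtained by feeding $\rho$ into all other inputs of $\mathcal E$. It has a dilation with environment $GR^{(-t)}$. By Lemma~\ref{le:dec}, some decoder recovers copy $t$ with fidelity at least $1-\epsilon_t$.

These decoders differ from one copy to another, and the receiver needs a single one. It applies the Petz map of $(\mathcal E,\rho^{\otimes N})$. We have $\mathcal E_t(\rho)=\mathcal E(\rho^{\otimes N})$ and
\[
\mathcal E_t^\dagger(Y)=\tr_{A^{(-t)}}\big[(\one\otimes\rho^{\otimes(N-1)})\,\mathcal E^\dagger(Y)\big].
\]
Hence this map, followed by the trace over $A^{(-t)}$, is the Petz map of $(\mathcal E_t,\rho)$. By Lemma~\ref{le:bk}(b), it recovers copy $t$ with fidelity at least $1-2\epsilon_t$, for every $t$. Now \eqref{eq:eps} gives $F\to1$.

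For the last assertion, take $C_i$ trivial and $E_i=A_i$, so that $I(E;R)=2H(\rho)$.
\end{proof}

\subsection{Block Fidelity}
Block fidelity requires $G$ to be decoupled from all of $R^N$ in trace norm. Anonymization alone does not achieve this, because the content of a database still reveals its empirical statistics, which are correlated with the reference. We hide these statistics with decoy entries whose distribution is itself random. The senders cannot prepare correlated decoys. They make them from a small part of the source, which they first decouple by erasing most of it.

\begin{Theorem}\label{th:block}
Let $k=2$, and fix isometries $A_i\to C_iE_i$. Suppose that there is a finite expansion
\begin{equation}\label{eq:exp}
\omega_{ER}=\omega_E\otimes\omega_R+\sum_{j\ge1}(\Lambda_j\otimes\id)(\omega_E)\otimes Y_j ,
\end{equation}
where the $\Lambda_j$ are completely positive, trace-nonincreasing maps on $E_1$, and $\tr Y_j=0$. Put
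\[
\gamma=1+\sum_{j\ge1}\|Y_j\|_{\omega_R}^{1/2},\qquad\chi=\chi(E;R)_\omega .
\]
Then the pair $Q_i=H(C_i)_\omega+2\log(\gamma\chi)$, $i=1,2$, belongs to $\Qb(\rho)$.
\end{Theorem}
\begin{proof}
Fix $r>4\log(\gamma\chi)$, and take $m$ as before. Let $n$ be the largest integer with $(n+n')m\le N$, where $n'=\lceil n/m\rceil$. The $O(m)$ leftover copies are again sent uncompressed.

\emph{Step 1: the expansion for one entry.} Drop the terms with $Y_j=0$, and set $\Lambda_0=\id$ and $Y_0=\omega_R$. A joint entry $\mathbf E=\mathbf E_1\mathbf E_2$ and its reference $\mathbf R$ are in the state $\sigma=\omega_{ER}^{\otimes m}$. For $\bj=(j_1,\dots,j_m)\ne\mathbf0$, let $\Lambda_\bj$ and $Y_\bj$ be the corresponding tensor products. Then $\tr Y_\bj=0$. Define
\[
X_\bj=(\Lambda_\bj\otimes\id)(\sigma_{\mathbf E}),\qquad x_\bj=\tr X_\bj\in[0,1],\qquad w_\bj=\gamma^{-m}\|Y_\bj\|^{1/2}_{\sigma_{\mathbf R}} .
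\]
Let $X_\bj^1$ and $X_\bj^2$ be the two marginals of $X_\bj$. Multiplicativity of the norm gives
\begin{equation}\label{eq:w}
\sum_\bj w_\bj\le1,\qquad\sum_\bj\frac{\|Y_\bj\|_{\sigma_{\mathbf R}}}{w_\bj}\le\gamma^{2m}.
\end{equation}
Enlarge each sender's entry space by one dimension, and call the new pure state $\bot$ the blank. Put $\tilde X_\bj=X_\bj-x_\bj\,\bot\otimes\bot$. Tracing $\mathbf E$ out of the $m$-th tensor power of \eqref{eq:exp} gives $\sum_\bj x_\bj Y_\bj=0$. Therefore
\begin{equation}\label{eq:row}
\sigma-\sigma_{\mathbf E}\otimes\sigma_{\mathbf R}=\sum_\bj\tilde X_\bj\otimes Y_\bj .
\end{equation}

\emph{Step 2: the encoders.} The first $n$ entries are left unchanged. Let $q=\chi^{-m}/m$, and let $\xi^a_\bj$, for $a=1,2,3$, be independent and uniform on $[0,1]$. Sender 1 draws $\xi^1$ and $\xi^2$ privately, and sender 2 draws $\xi^3$. Three groups of $n'$ decoys are formed.
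\begin{enumerate}
\item Each sender independently replaces its half of each of the last $n'$ source entries by $\bot$ with probability $1-q$. Sender 1 then applies, to each of these halves of its own that is not blank, the channel
\[
Z\mapsto\tr(Z)\,\bot+\sum_\bj\xi^1_\bj w_\bj\big[\Lambda_\bj(Z)-\tr(\Lambda_\bj(Z))\,\bot\big].
\]
\item In $n'$ new entries, sender 1 prepares $\bot+\sum_\bj\xi^2_\bj w_\bj(X^1_\bj-x_\bj\bot)$ and sender 2 prepares $\bot$.
\item In $n'$ new entries, sender 1 prepares $\bot$ and sender 2 prepares $\bot+\sum_\bj\xi^3_\bj w_\bj(X^2_\bj-x_\bj\bot)$.
\end{enumerate}
These are valid channels and states by \eqref{eq:w}. After averaging over its private randomness, each sender has applied one channel whose input and output dimensions are $2^{O(n'm)}$. This channel has a dilation with $O(n'm)=o(N)$ environment qubits. The sender implements the dilation and transmits the environment. It then runs the anonymization scheme on all $n+3n'$ entries. Its rate is again arbitrarily close to $H(C_i)+r/2$.

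By \eqref{eq:inv} and Lemma~\ref{le:dec}, it suffices to show that, after $\cS$ is applied to all the joint entries, these entries and $R^N$ are within $o(1)$ of a product state.

\emph{Step 3: the decoys are decoupled.} Let $\beta$ be the state of one entry of the first group and its reference, just after the erasures. It is a direct sum over the four erasure patterns, and $\chi(\mathbf E;\mathbf R)_\beta$ is the weighted mean of the four values of $\chi$. The fully erased pattern has value $1$. The others have total probability at most $2q$ and values at most $\chi^m$. Thus $\chi(\mathbf E;\mathbf R)_\beta\le1+2/m$, and Proposition~\ref{pr:chi} applies with $c\le2/m$.

Given $\xi^1$, sender 1 applies the same channel to every entry of the group, and this commutes with $\cS$. Up to an error $o(1)$, the anonymized first group is therefore independent of its references. Omitting those references, we may take the three groups to be in the independent states
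\[
\Omega_a=\mathbb E\big[\tau_a^{\otimes n'}\big],\qquad a=1,2,3,
\]
where $\tau_a$ is the state of one joint entry of group $a$ given $\xi^a$.

\emph{Step 4: the decoys hide one entry.} For operators on lists of joint entries, write $X\star X'=\cS(X\otimes X')$. This product is associative and commutative, and $\|X\star X'\|_1\le\|X\|_1\|X'\|_1$. Put $\Omega=\Omega_1\star\Omega_2\star\Omega_3$.

Each $\tau_a$ is affine in $\xi^a$. Its derivative with respect to $\xi^a_\bj$ is the constant operator
\begin{align*}
\partial_\bj\tau_1&=w_\bj\big[q^2(X_\bj-\bot\otimes X_\bj^2)+q(1-q)(X^1_\bj-x_\bj\bot)\otimes\bot\big],\\
\partial_\bj\tau_2&=w_\bj\,(X^1_\bj-x_\bj\bot)\otimes\bot,\\
\partial_\bj\tau_3&=w_\bj\,\bot\otimes(X^2_\bj-x_\bj\bot).
\end{align*}
Consequently,
\begin{equation}\label{eq:comb}
w_\bj\tilde X_\bj=q^{-2}\partial_\bj\tau_1-\frac{1-q}q\,\partial_\bj\tau_2+\partial_\bj\tau_3 .
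\end{equation}
By the product rule, $\partial_\bj(\tau_a^{\otimes(n'+1)})=(n'+1)\,\tau_a^{\otimes n'}\star\partial_\bj\tau_a$. Take expectations. Integration over $\xi^a_\bj\in[0,1]$ turns the left side into a difference of two states. Hence $\|\Omega_a\star\partial_\bj\tau_a\|_1\le2/n'$, and \eqref{eq:comb} gives
\begin{equation}\label{eq:hide}
\|\Omega\star\tilde X_\bj\|_1\le\frac6{n'q^2w_\bj}.
\end{equation}

\emph{Step 5: the decoys hide all entries.} For $0\le s\le n$, let $\Phi_s$ be obtained from
\[
\Omega\otimes\sigma^{\otimes s}\otimes(\sigma_{\mathbf E}\otimes\sigma_{\mathbf R})^{\otimes(n-s)}
\]
by applying $\cS$ to all joint entries and, independently, to the $n$ references. The state $\Phi_0$ is a product. The state $\Phi_n$ is the one to be analyzed. Indeed, $\sigma^{\otimes n}$ is invariant under simultaneous permutations, so permuting the references has no further effect once the entries are anonymized.

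Let $u=n-s\ge1$. By \eqref{eq:row}, $\Phi_{s+1}-\Phi_s$ is the image under the same two channels of
\[
\sum_\bj(\Omega\star\tilde X_\bj)\otimes\sigma^{\otimes s}\otimes\sigma_{\mathbf E}^{\otimes(u-1)}\otimes\cS\big(Y_\bj\otimes\sigma_{\mathbf R}^{\otimes(u-1)}\big).
\]
Since $\tr Y_\bj=0$, the last factor is an average of $u$ operators that are orthogonal by \eqref{eq:norm}. Its trace norm is thus at most $\|Y_\bj\|_{\sigma_{\mathbf R}}/\sqrt u$. Sum over $u$, using $\sum_{u\le n}u^{-1/2}\le2\sqrt n$, \eqref{eq:w} and \eqref{eq:hide}:
\[
\|\Phi_n-\Phi_0\|_1\le\frac{12\sqrt n\,\gamma^{2m}}{n'q^2}\le\frac{12\,m^3(\gamma\chi)^{2m}}{\sqrt n}.
\]
This tends to zero because $\frac1m\log n\to r>4\log(\gamma\chi)$.
\end{proof}

\section{Converse}\label{sec:conv}
Consider codes with $F\to1$, and write $M=M_1\cdots M_k$. Independence of the $R^{(t)}$, data processing and continuity of the entropy give
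\begin{equation}\label{eq:full}
I(M;R^N)\ge\sum_tI(M;R^{(t)})\ge\sum_tI(A^{(t)};R^{(t)})_\zeta\ge2NH(\rho)-o(N).
\end{equation}
We first show that Theorem~\ref{th:copy} is tight after regularization. Let $\mathcal A(\rho)$ be the set of tuples that dominate \eqref{eq:inner} for some choice of isometries.

\begin{Theorem}\label{th:region}
For every source and every number of senders, $\cQ(\rho)$ is the closure of $\bigcup_{\ell\ge1}\frac1\ell\mathcal A(\rho^{\otimes\ell})$.
\end{Theorem}
\begin{proof}
For achievability, apply Theorem~\ref{th:copy} to $\rho^{\otimes\ell}$. The fidelity of one copy is at least that of the group of $\ell$ copies containing it.

Conversely, dilate the encoders to isometries $A_i^N\to M_iE_i$. The state of $MER^N$ is pure, so \eqref{eq:full} gives
\[
I(E;R^N)=2NH(\rho)-I(M;R^N)=o(N).
\]
Therefore $H(M_i)+\frac12I(E;R^N)\le NQ_i+o(N)$. Take $\ell=N$ and $C_i=M_i$.
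\end{proof}

This formula need not be easy to evaluate. The next bound is explicit. It says that, for a nearly pure source, a short message from one sender barely reduces the rate needed by the other.

\begin{Theorem}\label{th:outer}
Let $k=2$ and $|A_1|=|A_2|=d$. Suppose that $\rho$ has largest eigenvalue $1-p$, where $0<p\le\frac12$, with an eigenvector $\phi$ whose marginals are at least $\kappa\one$, where $\kappa>0$. Define
\[
g(x)=p\log\Big(1+\frac xp\Big)+\frac{2px}\kappa\log\frac1p+p\log\frac{e^2d^4}\kappa .
\]
Then every $(Q_1,Q_2)\in\cQ(\rho)$ satisfies
\[
Q_2\ge H(\rho)-\tfrac12g(2Q_1),\qquad Q_1\ge H(\rho)-\tfrac12g(2Q_2).
\]
\end{Theorem}
\begin{proof}
We first prove that for any isometry $A_1\to WE$ applied to one copy,
\begin{equation}\label{eq:one}
I(W;R)\le g(x),\qquad\text{where }x=I(W;A_2R).
\end{equation}
Write $|\psi\rangle=\sqrt{1-p}\,|\phi\rangle|0\rangle+\sqrt p\,|\psi'\rangle$, where $\psi'$ is orthogonal to $\phi$ on $A$ and to $|0\rangle$ on $R$. Measure whether $R$ is in the state $|0\rangle$. Put $J=0$ if it is and $J=1$ otherwise. The measurement leaves the marginals of $W$ and $R$ unchanged. The global state is pure before it, and also given either outcome, so it increases $H(WR)$ by exactly $H(J|EA_2)$. The original mutual information therefore satisfies
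\begin{equation}\label{eq:split}
I(W;R)=I(W;J)+I(W;R|J)+H(J|EA_2).
\end{equation}
Given $J=0$ the reference is pure, so $I(W;R|J)\le2p\log|R|\le p\log d^4$. With $D$ denoting relative entropy, we also have
\[
I(W;J)\le I(A_1;J)\le p\,D(\psi'_{A_1}\|\phi_{A_1})\le p\log(1/\kappa).
\]

For the last term of \eqref{eq:split}, apply Lemma~\ref{le:dec} with reference $A_2R$. It gives a channel $E\to A_1$ that restores $\psi$ with fidelity at least $1-x$. Write the Kraus operators of the overall channel on $A_1$ as $c_a\one+K_a$, where $\langle\psi|K_a|\psi\rangle=0$. Then $\sum_a\tr(\rho_{A_1}K_a^\dagger K_a)\le x$. Since $\rho_{A_1}\ge\frac\kappa2\one$, the operator norms satisfy $\sum_a\|K_a\|^2\le2x/\kappa$.

After this recovery, measure whether $A$ is in the state $\phi$. Put $\hat J=0$ if it is and $\hat J=1$ otherwise. In the state $\psi$ we would have $\hat J=J$ with certainty, so $P(\hat J=1)\le p+x$. Let $\alpha_b=P(J=1,\hat J=b)\le p$. Then
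\[
\alpha_0=p\sum_a\big\|\phi K_a|\psi'\rangle\big\|^2\le2px/\kappa .
\]
Using $h(v)\le v\log(e/v)$, and $\alpha\log(ep/\alpha)\le p\log e$ for $0\le\alpha\le p$, we obtain
\begin{align*}
H(J|EA_2)\le H(J|\hat J)&\le\alpha_1\log\frac{e(p+x)}{\alpha_1}+\alpha_0\log\frac e{\alpha_0}\\
&\le2p\log e+p\log\Big(1+\frac xp\Big)+\frac{2px}\kappa\log\frac1p .
\end{align*}
Substitution in \eqref{eq:split} proves \eqref{eq:one}.

Now take a code, and let $W_t$ consist of $M_1$ and the first $t-1$ copies of $A_2R$. Since the copies are independent, $W_t$ is the output of a channel on $A_1^{(t)}$. By the chain rule,
\begin{align*}
\sum_tI(W_t;A_2^{(t)}R^{(t)})&=I(M_1;A_2^NR^N)\le2\log|M_1|,\\
I(M_1;R^N)&\le\sum_tI(W_t;R^{(t)}).
\end{align*}
The function $g$ is concave and increasing, so \eqref{eq:one} gives $I(M_1;R^N)\le Ng(2Q_1)+o(N)$. Combine this with \eqref{eq:full} and $I(M;R^N)\le I(M_1;R^N)+2\log|M_2|$ to obtain the first inequality. The second follows by symmetry.
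\end{proof}

\section{Special Cases}\label{sec:cases}
We now compare our bounds with \eqref{eq:adhw}. Let $\Sigma(\rho)$ and $\Sigma_{\mathrm{bl}}(\rho)$ be the least sum rates in $\cQ(\rho)$ and $\Qb(\rho)$.

\subsection{Sources with Small Joint Entropy}
Theorem~\ref{th:copy}, inequality \eqref{eq:full} and $I(M;R^N)\le2\log|M|$ give the following.

\begin{Corollary}
For every source shared by $k$ senders, $H(\rho)\le\Sigma(\rho)\le kH(\rho)$.
\end{Corollary}

Under per-copy fidelity, separating two encoders thus costs at most a factor of two in any dimension. For a full-rank source, $2H(\rho)$ is below the sum rate in \eqref{eq:adhw} whenever $H(A_1)+H(A_2)>3H(\rho)$. For example, a depolarized Bell pair with fidelity $0.99$ has $H(\rho)=h(0.01)+0.01\log3\approx0.0966$. The sum rate falls from about $1.048$ to about $0.193$ qubits per copy.

\subsection{Nearly Pure Sources}
\begin{Corollary}\label{cor:pure}
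For $d\ge2$ and $\kappa>0$ there are constants $c,p_0>0$ such that every source as in Theorem~\ref{th:outer} with $p\le p_0$ satisfies
\[
2H(\rho)\Big(1-c\,\frac{\log\log(1/p)}{\log(1/p)}\Big)\le\Sigma(\rho)\le2H(\rho),
\qquad
\Sigma(\rho)\le\Sigma_{\mathrm{bl}}(\rho)\le c\,p^{1/8}.
\]
\end{Corollary}
\begin{proof}
Implied constants depend only on $d$ and $\kappa$. We have $p\log(1/p)\le H(\rho)\le h(p)+2p\log d$. By Theorem~\ref{th:copy}, a pair attaining $\Sigma(\rho)$ has $Q_1+Q_2\le2H(\rho)$. Adding the two bounds of Theorem~\ref{th:outer} gives
\[
\Sigma(\rho)\ge2H(\rho)-g(4H(\rho))=2H(\rho)-O\big(p\log\log(1/p)\big).
\]
This proves the bounds on $\Sigma(\rho)$.

For block fidelity, apply Theorem~\ref{th:block} with the following isometries. Sender 1 uses the dilation of $\mathcal F_\eta$ with $\eta=p^{1/4}$, whose output is $E_1$ and whose environment is $C_1$. Sender 2 takes $E_2=A_2$. Then $H(C_1)=O(p^{1/4}\log(1/p))$ and $H(C_2)=0$.

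Let $\lambda_a$ be the eigenvalues of $\rho$. Expanding $\psi$ in its Schmidt basis gives
\[
\|\psi-\rho\otimes\psi_R\|^2_{\one\otimes\psi_R}=\sum_{a\ne b}\sqrt{\lambda_a\lambda_b}+1-\tr\rho^2=O(p^{1/2}).
\]
A mixture of unitaries on $A_1$ does not increase this norm. The same bound therefore holds for $\Delta=\omega_{ER}-\omega_E\otimes\omega_R$. Moreover, $\omega_E\ge\frac\eta d\one\otimes\rho_{A_2}\ge\frac{\eta\kappa}{2d}\one$. Hence
\[
\chi-1\le\frac{2d}{\eta\kappa}\|\Delta\|^2_{\one\otimes\omega_R}=O(p^{1/4}).
\]

Fix completely positive, trace-nonincreasing maps $\Lambda_1,\dots,\Lambda_{d^4}$ that form a basis of all linear maps on $d\times d$ matrices. We can write $|\phi\rangle=(\one\otimes B)\sum_i|ii\rangle$ with $\|B^{-1}\|\le\kappa^{-1/2}$. By the Choi isomorphism, the operators $(\Lambda_j\otimes\id)(\phi)$ form a basis whose dual basis has Hilbert--Schmidt norms $O(1)$. Since $\|\omega_E-\phi\|_1=O(\eta)$, the same is true of the operators $(\Lambda_j\otimes\id)(\omega_E)$ when $p_0$ is small. Let $Z_j$ be their dual basis. Then \eqref{eq:exp} holds with $Y_j=\tr_E[(Z_j^\dagger\otimes\one)\Delta]$. These operators are traceless because $\tr_R\Delta=0$. The Cauchy--Schwarz inequality gives $\|Y_j\|_{\omega_R}=O(p^{1/4})$, so $\gamma=1+O(p^{1/8})$. Both rates in Theorem~\ref{th:block} are therefore $O(p^{1/8})$.
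\end{proof}

In this regime both bounds of \cite{ADHW} are improved, including under block fidelity. For full-rank sources, the sum rate in \eqref{eq:adhw} is $H(\phi_{A_1})+o(1)$, which stays bounded away from zero, whereas $\Sigma_{\mathrm{bl}}(\rho)\to0$. In the other direction, the squashed entanglement is at least $\frac12[H(A_1)+H(A_2)]-H(\rho)$ \cite{CW}. The earlier lower bound on the sum rate thus never exceeds $\frac32H(\rho)$, whereas ours is $(2-o(1))H(\rho)$.

\section{Conclusion}\label{sec:end}
We have found the matching capacity of quantum databases with i.i.d.\ entries, and have shown that anonymization above this capacity lets separate parties decouple their joint system from a reference. Under per-copy fidelity, this gives the rate $H(\rho)$ per sender for every source and a regularized formula for the rate region. For two senders near a pure state of full Schmidt rank, it gives the optimal per-copy sum rate to first order, and vanishing rates under block fidelity. It remains open whether the two fidelity criteria define the same region, and whether the regularization can be removed.

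\end{document}
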